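# Huygens' Principle for Wasserstein GANs: Exact Cores in Odd Dimensions and Bias in Even Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein GAN with a weight-decay two-layer discriminator and a quadratic penalty on the generator output does not return the data distribution. For quadratic discriminator activations, the distortion is known to be singular value thresholding. We ask where the distortion lies for ReLU activations: only in the tails, or also in the bulk? For Gaussian and other radial data, the answer depends on the parity of the dimension $d$. If $d$ is odd and the weight decay is below a positive threshold, every optimal generator equals the data distribution exactly on a ball. For odd $d\ge3$, the remaining mass lies on infinitely many concentric spheres that accumulate at this ball, and for $d=3$ their distances to it shrink by the universal factor $1+\sqrt3+\sqrt{3+2\sqrt3}$. If $d$ is even, no optimal generator agrees with the data on any annulus in their support, however small the weight decay. For data that fill a ball, with no symmetry of the density, the first-order bias is twice the Laplacian of the fundamental solution of the wave equation.

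## 1 Introduction

Wasserstein GANs (WGANs) train a generator against a discriminator of restricted norm (Arjovsky et al., 2017). Sahiner et al. (2022) showed that a two-layer discriminator with weight decay acts as a constraint: the generator minimizes its own regularizer among the outputs that no single neuron separates from the data by more than $\beta_d$. With the regularizer $\|\mathbf G\|_F^2$ and quadratic activations, they solved this problem by singular value thresholding. For ReLU activations they interpreted the constraint as piecewise mean matching. They obtained a convex program for scalar data and a game with coupled constraints in general, but neither describes the generated distribution.

A ReLU discriminator can distinguish any two distributions, so the generator has to choose where to spend its tolerance. This leads to our question:

> *Does the regularized WGAN alter only the tails of the data, or does it also add and remove mass in the bulk?*

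In one dimension a short argument shows that it only clips the tails. In higher dimensions the answer alternates with the parity of the dimension, for the same reason that a sharp wave leaves no wake in three dimensions but does in two (Table 1).

**Table 1:** Optimal generators for standard Gaussian data and small positive weight decay.

| Dimension | Agreement with the data | Interpretation |
|---|---|---|
| $d=1$ | exact on an interval | tails are clipped |
| $d\ge3$ odd | exact on a ball | tails collapse onto infinitely many spheres |
| $d$ even | on no annulus | bias reaches every radius |

**Contributions.**

- We prove the dichotomy of Table 1 for all regular radial data and all global minimizers, and we locate the boundary of the exact ball for Gaussian data.
- We find the accumulation rate of the spheres in three dimensions. It depends neither on the data nor on the weight decay.
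- We show that only the tail needs to be radial. In odd dimensions, arbitrary data inside such a tail are copied exactly.
- Without symmetry of the density, we identify the first-order bias on a ball with a wave kernel.

### 1.1 Related Work

The closest work is Sahiner et al. (2022), whose objective we use. Other explicit GAN solutions concern transport losses and parametric generators. Linear generators on Gaussian data perform PCA (Feizi et al., 2020; Cho & Suh, 2019), or a thresholded PCA under entropic regularization (Reshetova et al., 2021). Huang et al. (2025) solve two-parameter nonlinear generators in one dimension, and treat sliced losses as $d\to\infty$. Here the generator is unrestricted, the discriminator is a ReLU network, and the dimension is any fixed number.

Our constraint is a ball in an integral probability metric. Variants of this metric were studied for their statistical properties by Bai et al. (2019), Paik et al. (2023) and Park et al. (2025). The link between weight decay and the Radon transform is due to Ongie et al. (2020). Locality of Radon inversion in odd dimensions is classical (Helgason, 1999). The main work below is to show that optimality saturates the constraint on a whole range of biases, which is what allows locality to be applied.

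Infinitely many contacts near a junction are known in optimal control as chattering (Fuller, 1963; Robbins, 1980; Wang et al., 2024). Our three-dimensional problem resembles Robbins' problem with a third-order state constraint. The iteration in Appendix B follows the energy method for free boundaries (Antontsev et al., 2002). We are not aware of an earlier appearance of chattering, or of a parity effect, in the solution of a GAN.

### 1.2 Preliminaries

Let $B_R$ be the open Euclidean ball of radius $R$ about the origin, and let $\sigma$ be the uniform probability measure on $S^{d-1}$. All probability measures have finite second moment. We call a measure *radial* if it is rotation invariant. We call $\mu$ *regular radial* if, in addition, it has a density that is continuous and positive on some $B_{R_\mu}$, $0<R_\mu\le\infty$, and zero elsewhere.

Let $\mathbf X\in\mathbb R^{n\times d}$ be the data. Following the overparameterized setting of Sahiner et al. (2022), the generator can output any $\mathbf G\in\mathbb R^{n\times d}$. With unregularized discriminator biases, the problem is

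$$\min_{\mathbf G}\max_{v_j,b_j,\|\mathbf u_j\|\le1}\ \sum_{j=1}^{m_d}\mathbf 1^\top\big[(\mathbf X\mathbf u_j+b_j\mathbf 1)_+-(\mathbf G\mathbf u_j+b_j\mathbf 1)_+\big]v_j+\|\mathbf G\|_F^2-\beta_d\sum_{j=1}^{m_d}|v_j|.\tag{1}$$

Put $\beta=\beta_d/n>0$ and $F_\mu(\mathbf u,t)=\int(\mathbf u^\top\mathbf x-t)_+\,\mathrm d\mu$. Maximizing over the $v_j$ and dividing by $n$ gives

$$p^*=\min_\nu\int\|\mathbf x\|^2\,\mathrm d\nu\quad\text{s.t.}\quad|F_\mu-F_\nu|\le\beta\ \text{ on }S^{d-1}\times\mathbb R,\tag{2}$$

where $\mu$ and $\nu$ are the empirical laws of the rows of $\mathbf X$ and $\mathbf G$. We study (2) with $\mu$ and $\nu$ general probability measures, and return to (1) in Section 4.

A *minimizer* always means a global minimizer of (2). One exists, because $\mu$ is feasible, sublevel sets of the objective are weakly compact, and $\nu\mapsto F_\nu(\mathbf u,t)$ is continuous on them. We will use two elementary identities:

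$$\int\|\mathbf x\|^2\,\mathrm d\nu=4d\int\!\!\int_0^\infty F_\nu(\mathbf u,t)\,\mathrm dt\,\mathrm d\sigma(\mathbf u),\tag{3}$$

$$F_{\mu-\nu}(\mathbf u,-t)=F_{\mu-\nu}(-\mathbf u,t)+\mathbf u^\top\!\int\mathbf x\,\mathrm d(\mu-\nu).\tag{4}$$

Proofs are deferred to the Appendix.

## 2 Overview of Main Results

**Theorem 2.1.** *Let $\mu$ be regular radial.*

*(a) Let $d\ge3$ be odd. There are radii $a_\beta\in[0,R_\mu)$, with $a_\beta\to R_\mu$ as $\beta\to0$, such that whenever $a_\beta>0$ every minimizer has the form*

$$\nu=\mu|_{B_{a_\beta}}+\sum_{j=1}^\infty\nu_j .$$

*Each $\nu_j$ is a nonzero measure on a sphere $\{\|\mathbf x\|=r_j\}$, and $r_j$ decreases strictly to $a_\beta$. If $\mu=\mathcal N(\mathbf 0,\mathbf I_d)$ and $\Lambda=\sqrt{2\log(1/\beta)}$, then $\Lambda^2-10\log\Lambda\le a_\beta^2\le\Lambda^2$ for all small $\beta$.*

*(b) Let $d$ be even. For every $\beta>0$ and every minimizer $\nu$, the laws of $\|\mathbf x\|$ under $\mu$ and $\nu$ have different restrictions to every open subinterval of $(0,R_\mu)$.*

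The equality in (a) holds at a fixed positive $\beta$. Outside the ball the generator is singular, even for smooth data. In three dimensions the spheres follow a universal pattern.

**Theorem 2.2.** *In Theorem 2.1(a), let $d=3$ and $a_\beta>0$. Then*

$$\lim_{j\to\infty}\frac{r_j-a_\beta}{r_{j+1}-a_\beta}=1+\sqrt3+\sqrt{3+2\sqrt3}=5.2745\ldots$$

The dichotomy survives if the bulk of the data is replaced by an arbitrary measure.

**Theorem 2.3.** *Let $0<R<R'$. Suppose that the restriction $\mu_{\rm tail}$ of $\mu$ to $\{\|\mathbf x\|>R\}$ is radial, and has a density between two positive constants on $\{R<\|\mathbf x\|<R'\}$.*

*(a) If $d\ge3$ is odd, there are $R''>R$ and $\beta_0>0$, depending only on $d,R,R',\mu_{\rm tail}$, such that for $\beta\le\beta_0$ every minimizer equals $\mu$ on $B_{R''}$.*

*(b) If $d$ is even, no minimizer equals $\mu$ on $B_{R''}$, for any $R''>R$ and $\beta>0$.*

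The last theorem explains the parity. Let $W_d$ be the fundamental solution of the wave equation at time one, that is, the distribution with Fourier transform $\sin\|\boldsymbol\xi\|/\|\boldsymbol\xi\|$.

**Theorem 2.4.** *Let $d\ge2$. Suppose that $\mu$ is supported in $\overline{B_1}$, and that $\mu\ge\varrho\,\mathrm d\mathbf x$ for some continuous positive function $\varrho$ on $B_1$. For any choice of minimizers $\nu_\beta$,*

$$\frac{\mu-\nu_\beta}{\beta}\longrightarrow2\Delta W_d\qquad\text{as distributions on }\mathbb R^d\text{, as }\beta\to0 .$$

On $B_1$ one has $W_d=\frac12\pi^{(1-d)/2}(1-\|\mathbf x\|^2)^{(1-d)/2}/\Gamma(\frac{3-d}2)$ (Hörmander, 1990, §6.2). Inside the ball, the limit is therefore the function

$$\frac{d-1}{\pi^{(d-1)/2}\,\Gamma\!\left(\frac{3-d}2\right)}\cdot\frac{d+\|\mathbf x\|^2}{(1-\|\mathbf x\|^2)^{(d+3)/2}} .\tag{5}$$

It vanishes for odd $d$, which is Huygens' principle. To first order, the generator removes mass throughout the interior if $d\equiv2\pmod4$, and adds mass throughout the interior if $d\equiv0\pmod4$.

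## 3 Radial Discriminator Duality

Write $\bar\mu$ for the law of $\|\mathbf x\|$ under $\mu$. For $t,r\ge0$ and a signed measure $\xi$ on $[0,\infty)$, define

$$K(t,r)=\int(ru_1-t)_+\,\mathrm d\sigma(\mathbf u),\qquad K\xi(t)=\int K(t,r)\,\mathrm d\xi(r).$$

The kernel is nonincreasing in $t$, is at most $r$, and is positive exactly when $t<r$. Also $4d\int_0^\infty K(t,r)\,\mathrm dt=r^2$. For any $\mu$ and $\nu$, the direction-averaged error is

$$e(t):=\int F_{\mu-\nu}(\mathbf u,t)\,\mathrm d\sigma(\mathbf u)=K(\bar\mu-\bar\nu)(t)\qquad(t\ge0),$$

and by (4) the average at $-t$ is the same. If $\mu$ is radial, averaging $\nu$ over rotations preserves feasibility and cost. Hence the law $\bar\nu$ of every minimizer, radial or not, solves

$$p^*=\min_{\pi}\int r^2\,\mathrm d\pi\quad\text{s.t.}\quad\|K(\bar\mu-\pi)\|_\infty\le\beta,\tag{6}$$

where $\pi$ ranges over probability measures on $[0,\infty)$. We call $y=\beta-e\in[0,2\beta]$ the *slack* of $\nu$.

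**Lemma 3.1.** *Let $\mu$ be radial. There are a finite signed measure $\omega=\omega^+-\omega^-$ on $[0,\infty)$ and a constant $c$ such that*

$$z(r):=r^2-\int K(t,r)\,\mathrm d\omega(t)-c\ \ge0,$$

*and every minimizer satisfies*

$$z=0\text{ on }\operatorname{supp}\bar\nu,\qquad y=0\text{ on }\operatorname{supp}\omega^+,\qquad y=2\beta\text{ on }\operatorname{supp}\omega^-.\tag{7}$$

*Moreover $\int z\,\mathrm d\bar\mu\le\theta(\beta):=4d\int_0^\infty\min\{\beta,K\bar\mu(t)\}\,\mathrm dt$, and $\theta(\beta)\to0$ as $\beta\to0$.*

The measure $\omega$ describes the biases of an optimal, infinitely wide, radial discriminator. The value $z(r)$ is the generator's excess cost of placing a sample at radius $r$.

### 3.1 One-Dimensional Generators Clip the Tails

By (3), the generator would like to achieve $F_\nu=(F_\mu-\beta)_+$ for $t\ge0$. On the line it can.

**Proposition 3.1.** *Let $d=1$, let $\mu$ be arbitrary, and put $a_\pm=\min\{t\ge0:F_\mu(\pm1,t)\le\beta\}$. The unique minimizer is the law of the data clipped to $[-a_-,a_+]$.*

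This also solves (1) for scalar data, with no condition relating $\beta_d$ to the gaps between samples. The argument is elementary, and is akin to the flattest approximations of Horodecki et al. (2018).

### 3.2 Odd-Dimensional Generators Copy a Core

Throughout this subsection, $d\ge3$ is odd and $q=(d+3)/2$.

**Lemma 3.2.** *Let $\mu$ be arbitrary and let $\nu$ be feasible for (2). If $e=\beta$ on $[0,T]$, then $\nu=\mu$ on $B_T$.*

It thus suffices to show that the slack vanishes on an interval $[0,T]$. For radial $\mu$ and a minimizer $\nu$, define the energy

$$E(T)=4d\int_0^Ty\,\mathrm dt+\int_{[0,T)}z\,\mathrm d\bar\mu .$$

It is nonnegative, nondecreasing and left continuous. In odd dimensions, the energy inside a ball is controlled by any thin annulus around that ball.

**Lemma 3.3.** *On $(0,\infty)$, both $y$ and $z$ are $C^{q-2}$, and their derivatives of order $q-1$ have locally bounded variation. If $0<h\le1$ and $[T,T+h]$ lies in a compact interval $J\subset(0,\infty)$, then*

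$$E(T)\le C_{d,J}\sum_{i=0}^{q-1}h^{i-q}\,\|y^{(i)}\|_{L^\infty(T,T+h)}\int_T^{T+h}z\,\mathrm dt.\tag{8}$$

Iterating (8) on shrinking annuli turns small energy into zero energy.

**Proposition 3.2.** *There is $\epsilon_d>0$ with the following property. Let $\mu$ be radial, $R>0$ and $0<\tau\le1$. Suppose that on $(R,(1+\tau)R)$ the measure $\bar\mu$ has a density between $c_1/R>0$ and $c_2/R$. If*

$$16d\beta R+\theta(\beta)\le\epsilon_d\,R^2c_2\,(\tau c_1/c_2)^{q+1},\tag{9}$$

*then $E((1+\tau/2)R)=0$ for every minimizer.*

## 4 Finite Samples and Examples

**Proposition 4.1.** *Draw the rows of $\mathbf X$ independently from $\mu$, and set $\beta_d=n\beta$. Let $\nu_n$ be the empirical law of any solution of (1). Almost surely, $(\nu_n)$ is tight and each of its weak limit points is a minimizer of (2).*

Since our theorems hold for every minimizer, they describe all large-sample limits of (1).

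**Two points.** For the data $(-1,1)$ and $\beta_d\le1$, Proposition 3.1 gives the outputs $\pm(1-\beta_d)$. This matches Figure 1 of Sahiner et al. (2022).

**Memorization despite weight decay.** Let $\mu=\frac{1-\varepsilon}{N}\sum_{i=1}^N\delta_{\mathbf x_i}+\varepsilon\,\mathcal N(\mathbf 0,\mathbf I_d)$, where $\|\mathbf x_i\|\le1$, $0<\varepsilon<1$ and $d\ge3$ is odd. By Theorem 2.3, for $\beta\le\beta_0(d,\varepsilon)$ every minimizer emits each $\mathbf x_i$ exactly, with its exact probability. The threshold does not depend on the number of points or on their separation.

**The disc.** For data on the unit disc as in Theorem 2.4, formula (5) gives the first-order deficit $\frac\beta\pi(2+\|\mathbf x\|^2)(1-\|\mathbf x\|^2)^{-5/2}$. The generator removes mass even near the origin, where its regularizer is smallest.

## 5 Conclusions

We determined where a regularized WGAN with a two-layer ReLU discriminator distorts radial data. In odd dimensions and for small weight decay, the distortion stays outside a ball, and for $d\ge3$ it consists of infinitely many spheres. In even dimensions it reaches every radius. For $d\ge2$, our exact results require a radial tail and our first-order result requires a round support. We do not know what replaces them for anisotropic tails. We also make no claim about uniqueness for $d\ge2$, or about the behavior of gradient descent-ascent.

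# Appendix

## A Duality, Scalar Data and Finite Samples

### A.1 Proof of Lemma 3.1

For $f\in C_0([0,\infty))$, the continuous functions vanishing at infinity, let

$$V(f)=\inf\Big\{\int r^2\,\mathrm d\pi:\ \|K(\bar\mu-\pi)+f\|_\infty\le\beta\Big\}.$$

This function is convex and nonnegative. Taking $\pi=\bar\mu$ shows that it is bounded on $\{\|f\|_\infty\le\beta\}$. It therefore has a subgradient at $0$, which is a finite signed measure $\omega$.

Given any $\pi$ and any $f_0$ with $\|f_0\|_\infty\le\beta$, apply the subgradient inequality to $f=f_0-K(\bar\mu-\pi)$. Taking the supremum over $f_0$ gives

$$\int r^2\,\mathrm d\pi+\int K(\bar\mu-\pi)\,\mathrm d\omega\ \ge\ p^*+\beta\|\omega\|_{\rm TV}.$$

For $\pi=\bar\nu$ the left side is at most the right side, so equality holds. This has two consequences. First, $\int e\,\mathrm d\omega=\beta\|\omega\|_{\rm TV}$, so $e=\pm\beta$ on $\operatorname{supp}\omega^\pm$. Second, $\bar\nu$ minimizes the integral of the continuous function $r^2-\int K(t,r)\,\mathrm d\omega(t)$ among probability measures. Letting $c$ be the minimum of this function proves (7).

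Finally, since $e\le\min\{\beta,K\bar\mu\}$,

$$\int z\,\mathrm d\bar\mu=\int z\,\mathrm d(\bar\mu-\bar\nu)=4d\int_0^\infty e\,\mathrm dt-\beta\|\omega\|_{\rm TV}\le\theta(\beta).$$

The function $K\bar\mu$ is integrable, so $\theta(\beta)\to0$ by dominated convergence. ∎

### A.2 Proof of Proposition 3.1

Let $X\sim\mu$, let $X'$ be its clipped version, and let $\nu$ be the law of $X'$. For a monotone 1-Lipschitz $g$, the two tails contribute to $\mathbb E[g(X)-g(X')]$ with opposite signs, and each contributes at most $\beta$ in absolute value. So $\nu$ is feasible.

For $t\ge0$ we have $F_\nu(\pm1,t)=(F_\mu(\pm1,t)-\beta)_+$. This is a pointwise lower bound for every feasible measure. By (3), $\nu$ is optimal and every minimizer has these same values of $F$. Their second derivatives in $t$ determine the measure away from $0$, and hence everywhere. ∎

### A.3 Proof of Proposition 4.1

The quantity $\sup|F_{\mu-\mu'}|$ is at most the 1-Wasserstein distance between $\mu$ and $\mu'$. Almost surely, the empirical law $\mu_n$ of the data converges to $\mu$ in that distance.

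Let $\nu$ be a minimizer and $0<\varepsilon<1$. The measure $(1-\varepsilon)\nu+\varepsilon\mu$ satisfies the constraint with $(1-\varepsilon)\beta$. It is a 2-Wasserstein limit of $n$-point empirical measures, and these are feasible for $\mu_n$ when $n$ is large. Letting $\varepsilon\to0$ gives $\limsup_n\int\|\mathbf x\|^2\,\mathrm d\nu_n\le p^*$.

Hence $(\nu_n)$ is tight, and $F_{\nu_n}$ converges pointwise along weakly convergent subsequences. Each limit point is feasible and has cost at most $p^*$. ∎

## B Exact Cores

In this section $d\ge3$ is odd and $q=(d+3)/2\ge3$.

### B.1 Proof of Lemma 3.2

For $|t|\le T$, the continuous function $F_{\mu-\nu}(\cdot,t)$ is at most $\beta$ and has average $\beta$. So it equals $\beta$. Differentiating twice in $t$ shows that every one-dimensional projection of $\mu-\nu$ vanishes on $(-T,T)$.

In any dimension, Fourier inversion in polar coordinates gives, for $\phi\in C_c^\infty(\mathbb R^d)$,

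$$\phi(\mathbf x)=\int w(\mathbf u,\mathbf u^\top\mathbf x)\,\mathrm d\sigma(\mathbf u),\qquad w(\mathbf u,t)=\frac{|S^{d-1}|}{2(2\pi)^d}\int_{\mathbb R}|\lambda|^{d-1}\hat\phi(\lambda\mathbf u)e^{i\lambda t}\,\mathrm d\lambda.\tag{10}$$

For odd $d$ we have $|\lambda|^{d-1}=\lambda^{d-1}$, so $w$ is a constant multiple of $\partial_t^{d-1}\int_{\mathbf u^\top\mathbf x=t}\phi$. If $\phi$ is supported in $B_T$, then $w(\mathbf u,\cdot)$ is supported in $(-T,T)$. Therefore $\int\phi\,\mathrm d(\mu-\nu)=0$. ∎

### B.2 Proof of Lemma 3.3

In any dimension $d\ge2$, the density of $ru_1$ at $t\in(0,r)$ is

$$\partial_t^2K(t,r)=k_d\,r^{2-d}(r^2-t^2)^{(d-3)/2},\tag{11}$$

with $k_d>0$, and it is zero for $t>r$. Here the exponent is the integer $q-3$. The operator of order $q$

$$L=-\frac{t^{d-2}}{k_d\,(q-3)!}\ \partial_t\Big(-\frac1{2t}\partial_t\Big)^{q-3}\partial_t^2$$

therefore satisfies $LK(\cdot,r)=\delta_r$ on $(0,\infty)$. Also $\partial_tK(0+,r)=-\frac12$ for $r>0$. It follows that

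$$Ly=\bar\nu-\bar\mu\ \text{ on }(0,\infty),\qquad 2y'(0+)=(\bar\nu-\bar\mu)(\{0\}).\tag{12}$$

*An integration by parts formula.* Let $f$ be continuous on $[0,\infty)$ and zero for large $t$. Let $\xi$ be a finite signed measure with $Lf=\xi$ on $(0,\infty)$ and $\xi(\{0\})=2f'(0+)$. We claim that

$$\int z\,\mathrm d\xi=4d\int f\,\mathrm dt-\int f\,\mathrm d\omega.\tag{13}$$

The function $f-K\xi$ solves a nonsingular homogeneous linear ODE on $(0,\infty)$ and vanishes for large $t$. So $f=K\xi$. Differentiating at $0$ gives $2f'(0+)=-\xi((0,\infty))$, so $\xi$ has total mass zero. Now (13) follows by Fubini's theorem from

$$z(r)=z(0)+\int K(t,r)\,\big(4d\,\mathrm dt-\mathrm d\omega(t)\big).\tag{14}$$

*Regularity.* Applying (13) to test functions on $(0,\infty)$ gives, for the formal adjoint $L^*$,

$$L^*z=4d\,\mathrm dt-\omega\ \text{ on }(0,\infty).\tag{15}$$

Both $L$ and $L^*$ have smooth coefficients and nonvanishing leading coefficient. The right sides of the differential equations in (12) and (15) are measures. Variation of constants gives the stated regularity.

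*The estimate.* Choose a smooth $0\le\chi\le1$ that equals $1$ on $[0,T]$, vanishes on $[T+h,\infty)$, and satisfies $|\chi^{(j)}|\le Ch^{-j}$ for $j\le q$. By (12), we may apply (13) to $f=\chi y$ and

$$\xi=\chi\cdot(\bar\nu-\bar\mu)+Q\,\mathrm dt,\qquad Q=L(\chi y)-\chi Ly .$$

By (7), $\int\chi z\,\mathrm d\bar\nu=0$ and $\int\chi y\,\mathrm d\omega\le0$. Hence

$$E(T)\le4d\int\chi y\,\mathrm dt+\int\chi z\,\mathrm d\bar\mu\le\int zQ\,\mathrm dt .$$

The function $Q$ is supported in $[T,T+h]$. It is a sum of terms $\chi^{(j)}y^{(i)}$ with $j\ge1$ and $i+j\le q$, multiplied by coefficients that are bounded on $J$. Since $h^{-j}\le h^{i-q}$ and $z\ge0$, this proves (8). ∎

### B.3 A One-Sided Interpolation Inequality

**Lemma B.1.** *Let $I=[t_0-\ell,t_0+\ell]\subset[1,2]$ and $M\ge0$. Suppose that $y\ge0$ is continuous and that $Ly\ge-M\,\mathrm dt$ in the interior of $I$. Then, almost everywhere on the middle half of $I$,*

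$$|y^{(i)}|\le C_d\,\ell^{-i}\Big(M\ell^q+\ell^{-1}\int_Iy\Big),\qquad0\le i\le q-1 .$$

*Proof.* Let $S$ be the expression in parentheses, and put $Y(s)=y(t_0+\ell s)$. If $L=\sum_jl_j(t)\partial_t^j$, put $\tilde L=\sum_j\ell^{q-j}l_j(t_0+\ell s)\partial_s^j$. Allowing $\ell=0$, these operators form a compact family with smooth coefficients and nonvanishing leading coefficient. All constants below are uniform over this family.

The distribution $\tilde LY+M\ell^q$ is a nonnegative measure. Test it against a fixed nonnegative bump on $(-1,1)$ that equals $1$ on $[-\frac12,\frac12]$, and move the derivatives onto the bump. This shows that $\tilde LY$ has total variation at most $CS$ on $[-\frac12,\frac12]$.

On $(-\frac12,\frac12)$, variation of constants gives $Y=Y_0+Y_1$, where $\tilde LY_0=0$ and $|Y_1^{(i)}|\le CS$ for $i\le q-1$. Then $\|Y_0\|_{L^1}\le CS$. The $L^1$ and $C^{q-1}$ norms are equivalent on the $q$-dimensional kernel of $\tilde L$, uniformly by compactness. So $|Y^{(i)}|\le CS$. ∎

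### B.4 Proof of Proposition 3.2

Dilation by $1/R$ divides $\beta$ and $y$ by $R$, and divides $z$, $E$ and $\theta$ by $R^2$. We may therefore take $R=1$. By (12), $Ly\ge-c_2\,\mathrm dt$ on $(1,1+\tau)$.

Let $A\ge1$, and suppose that

$$1+(A+2)\ell\le T\le1+\tau,\qquad E(T)\le c_2\ell^{q+1}.\tag{16}$$

Lemma B.1 gives $|y^{(i)}|\le Cc_2\ell^{q-i}$ on $[T-(A+1)\ell,\,T-\ell]$. The integral of $z$ over this interval is at most $E(T)/c_1$. Applying (8) with $h=A\ell$ and $J=[1,2]$ yields

$$E\big(T-(A+1)\ell\big)\le\frac{C_0c_2}{Ac_1}\,E(T),$$

where $C_0\ge1$ depends only on $d$. Fix $A=2^{q+1}C_0c_2/c_1$. The right side is then at most $c_2(\ell/2)^{q+1}$.

Set $\ell_j=2^{-j}\tau/(8A)$, $T_0=1+\tau$ and $T_{j+1}=T_j-(A+1)\ell_j$. Then $T_j\ge1+\tau/2$ and $(A+2)\ell_j<\tau/2$, so the first condition in (16) always holds. Since $y\le2\beta$, Lemma 3.1 gives $E(T_0)\le16d\beta+\theta(\beta)$. With $\epsilon_d=(2^{q+4}C_0)^{-q-1}$, assumption (9) bounds this by $c_2\ell_0^{q+1}$. By induction,

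$$E(1+\tau/2)\le E(T_j)\le c_2\ell_j^{q+1}\longrightarrow0.\qquad∎$$

## C Proofs of the Main Results

### C.1 Proof of Theorem 2.1(a)

For each $\beta$, fix $\omega$ and $z$ as in Lemma 3.1. The zero set of $z$ is compact, because $z(r)=r^2+O(r)$ at infinity. Let $a=a_\beta$ be its largest accumulation point, or $0$ if there is none. This number does not depend on the minimizer.

**Step 1: exactness on $B_a$.** Suppose $a>0$. By Lemma 3.3, on each side of $a$ we have $z(a+s)=P(s)+o(|s|^{q-1})$ for some polynomial $P$ of degree at most $q-1$. On a side from which zeros accumulate, $P=0$. So the integral of $z$ is $o(h^q)$ over $[a,a+h]$ or over $[a-h,a]$.

The derivatives of $y$ in (8) are locally bounded. Letting $h\to0$ there, and using left continuity of $E$, gives $E(a)=0$. Thus $y=0$ on $[0,a]$, and Lemma 3.2 gives $\nu=\mu$ on $B_a$.

At any zero $t$ of $y$ we have $K\bar\mu(t)\ge\beta$, and so $t<R_\mu$. In particular $a<R_\mu$.

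**Step 2: the size of $a$.** Fix $0<R<R_\mu$ and $0<\tau\le1$ with $(1+\tau)R<R_\mu$. For small $\beta$, Proposition 3.2 applies. Since $\bar\mu$ has a positive density, it gives $z=0$ on $[0,R]$, so $a\ge R$. Hence $a_\beta\to R_\mu$.

For the Gaussian, $K\bar\mu(t)\le e^{-t^2/2}$. This gives $a\le\Lambda$ and $\theta(\beta)=O(\beta\Lambda)$. Take $R^2=\Lambda^2-10\log\Lambda$ and $\tau=R^{-2}$, so that $c_1\asymp c_2\asymp R^de^{-R^2/2}$. The right side of (9) has order $R^{-3}e^{-R^2/2}\asymp\beta\Lambda^2$, while the left side is $O(\beta\Lambda)$. So $a\ge R$ for small $\beta$.

**Step 3: infinitely many spheres.** Let $a>0$. From $E(a)=0$ we get $z=0$ on $[0,a]$. By (15), $\omega=4d\,\mathrm dt$ on $(0,a)$, and then (14) at $r=a$ gives $\omega(\{0\})=0$. Therefore

$$z(r)=\int_{[a,r)}K(t,r)\,\big(4d\,\mathrm dt-\mathrm d\omega(t)\big)\qquad(r>a).\tag{17}$$

*Claim 1: if $y>0$ on $(a,s)$, then $z>0$ on $(a,s]$.*

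By (7), $\omega^+$ vanishes on $(a,s)$ and $\omega^-$ vanishes near $a$. For $r$ slightly larger than $a$, (17) gives

$$0\le z(r)\le\big(4d(r-a)-\omega(\{a\})\big)K(a,r).$$

So $\omega(\{a\})\le0$. Thus $\omega\le0$ on $[a,s)$, and (17) proves the claim.

*Claim 2: if $\bar\nu((a,s))=0$, then $y>0$ on $(a,s)$.*

Put $y_1=y'$, $y_2=y''$, and $y_{j+1}=t^{-1}y_j'$ for $2\le j\le q-2$. The functions $y_1,\dots,y_{q-2}$ are continuous and vanish at $a$. On $(a,s)$ we have $Ly=-\bar\mu$. So $y_{q-1}$ is continuous there, and is strictly monotone on the part below $R_\mu$.

Suppose that $y(t_1)=0$ for some $t_1\in(a,s)$. Then $t_1<R_\mu$, and $y'(t_1)=0$ because $y\ge0$. By Rolle's theorem, $y_1$ has a second zero in $(a,t_1)$. If $j\le q-2$ and $y_j$ has two zeros in $(a,t_1]$, then it has a third at $a$, so $y_{j+1}$ has two zeros in $(a,t_1)$. Hence $y_{q-1}$ has two zeros there, contradicting strict monotonicity. This proves the claim.

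If $\bar\nu((a,\infty))=0$, then $e=K\bar\mu$ on $[a,\infty)$, while $e=\beta$ on $[0,a]$. Since $e$ is $C^1$ at $a$, we get $\mu\{x_1>a\}=-e'(a)=0$. This contradicts $K\bar\mu(a)\ge\beta$.

So $\bar\nu$ charges $(a,\infty)$. There it is carried by the zeros of $z$, which are bounded and can accumulate only at $a$. If it had a smallest atom $s>a$, the two claims would give $z(s)>0$, contrary to (7). Its atoms in $(a,\infty)$ therefore form an infinite sequence $r_j\downarrow a$.

Finally, by Claim 1 the zeros of $y$ accumulate at $a$ from the right. The Taylor argument of Step 1 gives $y^{(q-1)}(a+)=0=y^{(q-1)}(a-)$. So $Ly$ has no atom at $a$, and $\bar\nu(\{a\})=0$. ∎

### C.2 Proof of Theorem 2.1(b)

Expanding (11) by the binomial series and integrating twice gives

$$K(t,r)=-\frac t2+\sum_{j\ge0}\alpha_j\,t^{2j}r^{1-2j}\qquad(0\le t<r).\tag{18}$$

Every $\alpha_j$ is nonzero, because $(d-3)/2$ is not an integer.

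Suppose that $\bar\nu=\bar\mu$ on an interval $I=(s,s')\subset(0,R_\mu)$. Then $I\subset\operatorname{supp}\bar\nu$, so $z=0$ on $I$. Let $\eta$ be the restriction of $\bar\mu-\bar\nu$ to $[s',\infty)$. On $I$ we have $e=K\eta$, and by (18) this is a power series in $t$ that converges for $|t|<s'$.

If the series is constant, then $\int(r^{-2})^i\,r^{-1}\mathrm d\eta=0$ for all $i\ge0$. By the Weierstrass approximation theorem $\eta=0$, and so $e=0$ on $I$. If the series is not constant, the points of $I$ where $|e|=\beta$ are isolated. In both cases $|e|<\beta$ on some subinterval $(s_1,s_2)$ of $I$.

By (7), $\omega$ vanishes on this subinterval. Hence

$$r^2-c=\int_{[0,s_1]}K(t,r)\,\mathrm d\omega(t)\qquad(s_1<r<s_2).$$

By (18), the right side is real analytic on $(s_1,\infty)$. The identity therefore holds for all $r>s_1$. This is impossible, since the right side is $O(r)$. ∎

### C.3 Proof of Theorem 2.2

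For $d=3$ we have $K(t,r)=(r-t)_+^2/(4r)$. Put $\tilde z(r)=rz(r)$. Then (12) and (17) give

$$y'''=\frac{\bar\mu-\bar\nu}{2t},\qquad\tilde z'''=6\,\mathrm dt-\frac\omega2 .$$

We work on an interval $(a,a+\varepsilon)$ with $a+\varepsilon<R_\mu$ on which $\omega^-=0$. Each $f\in\{y,\tilde z\}$ is nonnegative and $C^1$, and satisfies $f'''=\gamma\,\mathrm dt-\kappa$. Here $\gamma$ is continuous and positive on $[a,a+\varepsilon]$, and $\kappa\ge0$ is carried by the zeros of the other function.

**Interlacing.** If $f$ vanishes at $s<s'$, then $f'$ has three zeros in $[s,s']$. So $f'$ is not strictly convex there, and $\kappa((s,s'))>0$. Thus strictly between any two zeros of one function lies a zero of the other.

The zeros of $z$ are isolated and accumulate at $a$. So the zeros of the two functions alternate strictly, forming a sequence $p_1>p_2>\cdots\downarrow a$. From some index on, each is an atom of the corresponding $\kappa$. In particular, the $r_j$ are eventually every second term of this sequence.

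**A recursion.** Put $g_i=p_i-p_{i+1}$, $h_i=g_i+g_{i+1}$ and $\rho_i=g_i/g_{i+1}$. Let $f$ be the function that vanishes at $p_i$ and $p_{i+2}$, and define

$$\Phi(s)=\frac{f(p_{i+2}+h_is)}{\gamma(a)h_i^3},\qquad A_i=\Phi''(0),\qquad A_i'=\Phi''(1).$$

Both $\Phi$ and $\Phi'$ vanish at $0$ and $1$, and $A_i\ge0$. As $i\to\infty$, the measure $\Phi'''$ on $[0,1]$ is $(1+o(1))\,\mathrm ds$ minus a point mass at $x=1/(1+\rho_i)$. For a quadratic $P$ with bounded coefficients and $P(x)=0$, integration by parts gives

$$P(1)A_i'-P(0)A_i=\int_0^1P\,\mathrm ds+o(1).$$

Taking $P=(1-s)(x-s)$ gives $6A_i=\rho_i-2+o(1+\rho_i)$. Hence $\liminf\rho_i\ge2$. Taking $P=s(s-x)$ then gives $6A_i'=2-1/\rho_i+o(1)$.

Continuity of $f''$ at $p_{i+2}$ says that $h_iA_i=h_{i+2}A'_{i+2}$. The ratio

$$\frac{h_i}{h_{i+2}}=\frac{\rho_{i+1}(1+\rho_i)}{1+1/\rho_{i+2}}$$

is eventually at least $1$. So $A_i$ is bounded, and hence so is $\rho_i$. We obtain

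$$(\rho_i+1)(\rho_i-2)=\frac1{\rho_{i+1}}\Big(1+\frac1{\rho_{i+2}}\Big)\Big(2-\frac1{\rho_{i+2}}\Big)+o(1).\tag{19}$$

**Convergence.** Let $H(\rho)=(\rho+1)(\rho-2)$ and $G(\rho)=2\rho^{-1}+\rho^{-2}-\rho^{-3}$. On $[2,\infty)$ we have $H'\ge3$ and $|G'|\le3/4$, and the main term on the right of (19) decreases in both of its variables.

Let $\rho_+$ and $\rho_-$ be the upper and lower limits of $\rho_i$. Passing to subsequences in (19) gives $H(\rho_+)\le G(\rho_-)$ and $H(\rho_-)\ge G(\rho_+)$. Therefore $3(\rho_+-\rho_-)\le\frac34(\rho_+-\rho_-)$, and $\rho_i$ converges to some $\rho\ge2$ with $H(\rho)=G(\rho)$.

This equation reduces to $\rho^4-2\rho^3-2\rho+1=0$, so $\rho+\rho^{-1}=1+\sqrt3$. Summing the gaps gives

$$\frac{p_i-a}{p_{i+2}-a}\longrightarrow\rho^2=1+\sqrt3+\sqrt{3+2\sqrt3}.\qquad∎$$

### C.4 Proof of Theorem 2.3

**(a)** Let $\mu^\circ$ be the rotation average of $\mu$. Fix $0<\tau\le1$ with $(1+\tau)R\le R'$, and put $R''=(1+\tau/2)R$. We have

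$$\theta(\beta)\le4d\beta R+4d\int_R^\infty\min\{\beta,K\bar\mu(t)\}\,\mathrm dt ,$$

and for $t\ge R$ the value $K\bar\mu(t)$ depends only on $\mu_{\rm tail}$. So (9) holds for $\beta\le\beta_0$, with $\beta_0$ as stated. By Proposition 3.2, every minimizer for $\mu^\circ$ has $e=\beta$ on $[0,R'']$.

Let $\nu^\circ$ be such a minimizer. By Lemma 3.2, $\nu^\circ=\mu^\circ$ on $B_{R''}$. The measure $\mu-\mu^\circ+\nu^\circ$ therefore equals $\mu$ on $B_{R''}$ and $\nu^\circ$ outside. It is a probability measure, it is feasible for $\mu$, and it has the same cost as $\nu^\circ$.

Now let $\nu$ be any minimizer for $\mu$. Its cost is at most that of $\nu^\circ$, so its rotation average is a minimizer for $\mu^\circ$. Averaging does not change $e$. Hence $e=\beta$ on $[0,R'']$, and Lemma 3.2 gives $\nu=\mu$ on $B_{R''}$.

**(b)** Suppose that a minimizer $\nu$ equals $\mu$ on $B_{R''}$, where we may assume $R''<R'$. Restrict (6) to the convex class of $\pi$ that agree with $\bar\mu$ on $[0,R]$. A feasible $\pi$ in this class gives a feasible point of (2) with the same cost: keep $\mu$ on $\overline{B_R}$, and outside use the radial measure determined by $\pi$. So $\bar\nu$ solves the restricted problem.

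The class contains $\bar\mu$, so the argument of A.1 applies to it. It gives a finite signed measure $\omega$ carried by $\{|e|=\beta\}$, such that $r^2-\int K(t,r)\,\mathrm d\omega(t)$ is constant on $\operatorname{supp}\bar\nu\cap(R,\infty)$. These are the only properties of $\omega$ used in C.2. That argument, with $I=(R,R'')$, gives a contradiction. ∎

### C.5 Proof of Theorem 2.4

Put $e_\beta=F_{\mu-\nu_\beta}/\beta$. Then $|e_\beta|\le1$ everywhere. Also $e_\beta\le0$ for $t\ge1$, because $F_\mu$ vanishes there.

**A competitor.** Let $f\in C_c^\infty(-1,1)$ be even, with $0\le f\le1$. Define a Schwartz function $\psi$ by $\hat\psi(\boldsymbol\xi)=\hat f(\|\boldsymbol\xi\|)$. By the Fourier slice theorem, $\int_{\mathbf u^\top\mathbf x=t}\psi=f(t)$.

The support theorem (Helgason, 1999, Ch. I) states that a Schwartz function is supported in $\overline{B_s}$ if its integrals vanish over all hyperplanes at distance greater than $s$ from the origin. So $\psi\in C_c^\infty(B_1)$.

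Integration by parts gives $F_{\Delta\psi}(\mathbf u,t)=f(t)$. For small $\beta$, the measure $\mu-\beta\Delta\psi\,\mathrm d\mathbf x$ is therefore a feasible probability measure. By optimality of $\nu_\beta$ and (3),

$$\int\!\!\int_0^\infty e_\beta\,\mathrm dt\,\mathrm d\sigma\ge\int_0^1f\,\mathrm dt .$$

The right side can be taken arbitrarily close to $1$. So the nonnegative function $\mathbb 1[t<1]-e_\beta$ tends to $0$ in $L^1(S^{d-1}\times[0,\infty))$.

**Negative thresholds.** Let $\mathbf b_\beta=\beta^{-1}\int\mathbf x\,\mathrm d(\mu-\nu_\beta)$. By (4), $(\mathbf u^\top\mathbf b_\beta)_+\le1-e_\beta(-\mathbf u,t)$. Integrating over $\mathbf u$ and $t\in(0,1)$ shows that $\mathbf b_\beta\to\mathbf 0$. Using (4) again, $e_\beta\to\mathbb 1[|t|<1]$ in $L^1_{\rm loc}(S^{d-1}\times\mathbb R)$.

**Inversion.** Fix $\phi\in C_c^\infty(\mathbb R^d)$, and let $w$ be as in (10). Since $d\ge2$, the function $|\lambda|^{d+1}\hat\phi(\lambda\mathbf u)$ has three integrable derivatives in $\lambda$, uniformly in $\mathbf u$. So $|\partial_t^2w|\le C(1+|t|)^{-3}$. Moreover

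$$w(\mathbf u,s)=\int_{\mathbb R}\partial_t^2w(\mathbf u,t)\,(s-t)_+\,\mathrm dt,$$

because both sides have the same second derivative in $s$ and tend to $0$ as $s\to-\infty$. By Fubini's theorem, the bound $|e_\beta|\le1$, and the local convergence above,

$$\frac1\beta\int\phi\,\mathrm d(\mu-\nu_\beta)=\iint e_\beta\,\partial_t^2w\ \mathrm dt\,\mathrm d\sigma\ \longrightarrow\ \int\big[\partial_tw(\mathbf u,1)-\partial_tw(\mathbf u,-1)\big]\,\mathrm d\sigma .$$

Inserting the definition of $w$, this limit equals

$$(2\pi)^{-d}\int\hat\phi(\boldsymbol\xi)\,\big(-2\|\boldsymbol\xi\|\sin\|\boldsymbol\xi\|\big)\,\mathrm d\boldsymbol\xi=\langle2\Delta W_d,\phi\rangle.\qquad∎$$
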